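\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cX}{\mathcal X}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\s}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\G}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\fw}{\triangleright}
\newcommand{\bk}{\triangleleft}

\begin{document}

\title{A local PCA that samples the Ising model\\ in polynomial time at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the Ising model in any dimension and at any fixed temperature, we construct a Probabilistic Cellular Automaton (PCA) whose stationary measure is within total variation distance $\eta$ of the Gibbs measure, and whose mixing time is polynomial in the volume and in $1/\eta$. The PCA acts on the Ising spins alone. Its rule varies from site to site, but its range depends only on the dimension. The result follows from a general theorem: any polynomial time sampler for a finite range Gibbs measure that uses at most $\kappa<1$ bits of memory per spin can be turned into such a PCA. We also show that, below the critical temperature, a local PCA that flips a small fraction of the spins per step can be this fast and accurate only if it is both irreversible and not exactly stationary.
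\end{abstract}

\tableofcontents

\section{Introduction}

A Probabilistic Cellular Automaton (PCA) on a finite set $V$ is a Markov chain on $\{-1,1\}^V$ in which, given the present configuration, the spins decide independently whether to flip. It is \emph{local} if each decision depends on a bounded neighbourhood.

As samplers, local dynamics meet a familiar obstacle. Consider the Ising model on a $d$-dimensional torus of side $L$, below the critical temperature. The configurations with magnetization near zero have Gibbs probability at most $e^{-cL^{d-1}}$. A chain that preserves the Gibbs measure $\pi^G$, and changes a small fraction of the spins at each step, therefore needs an exponentially long time to go from one phase to the other.

Dai Pra, Scoppola and Scoppola \cite{DSS1} proposed to relax exact stationarity. They let the local rule depend on the volume, and asked only that its stationary measure $\pi^{PCA}$ be close to $\pi^G$ in total variation. They achieved this under Dobrushin's condition, and left open both the low temperature regime and the speed of convergence. Closeness at low temperature in two dimensions was proved in \cite{PSS}.

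The goal concerning speed was formulated in \cite{DSS2}, under the name of \emph{asymptotically polynomial approximation scheme}:
\[
\|\pi^{PCA}-\pi^G\|_{TV}\to0\quad\text{as }L\to\infty,\qquad T_{mix}\le L^C .
\]
That paper obtains such a scheme from an irreversible nearest neighbour PCA on the two-dimensional torus. However, the inverse temperature is there a large multiple of $\log L$, so that $\pi^G$ concentrates on the two constant configurations. As far as we know, no local scheme has been found at any fixed temperature below the critical one.

The known ways around the bottleneck change the problem. The algorithms of \cite{JS,RW,GJ} use bond variables and nonlocal operations on clusters. Gheissari and Sinclair \cite{GS} keep the Glauber dynamics but start it from a random ground state. Ganguly and Gheissari \cite{GG} prove polynomial mixing in two dimensions when plus boundary conditions select one phase.

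In this paper we obtain a local scheme in every dimension and at every fixed temperature, with both phases present and from the worst initial configuration. The reason is general: once a small stationary error is allowed, a local dynamics can hide an arbitrary computation in configurations that it seldom visits.

Most of the time our chain behaves like a Gibbs sampler with kinetic constraints. Occasionally a set of $O(\log(1/\eta))$ spins, the \emph{lock}, enters a pattern that this sampler cannot undo. Much slower, irreversible flips then freeze the whole volume, use it as memory to compute a new sample, and release it one box at a time. A local rule cannot see whether the lock is closed, so the slow flips also act, everywhere and at all times, on typical configurations. The main point of the proof is that the constrained sampler cancels their effect, although it mixes slowly itself. No decay of correlations is used.

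Several ingredients are borrowed. The constraints are those of the Fredrickson--Andersen and East models \cite{FA,JE}, and we treat them with a path argument of a standard kind \cite{CMRT}. Separation of polynomial time scales is used in \cite{DSS2}. Embedding a computation in a noisy automaton to control its long time behaviour is an idea of G\'acs \cite{Ga}; see also \cite{SLK}, where thermal dynamics with additional spins simulate a PCA. Here there are no additional spins, and the computation must leave almost no trace in the stationary measure.

\subsection{Definitions}

Let $V$ be the torus $(\Z/L\Z)^d$, or the cube $\{1,\dots,L\}^d$ with empty boundary conditions. Put $n=|V|$ and $\cX=\{-1,1\}^V$, and write $\s^x$ for $\s$ with the spin at $x$ flipped. Distances are taken in the sup norm. For each $L$ we are given
\begin{equation}\label{gibbs}
\pi^G(\s)=\frac{e^{-H(\s)}}{Z},\qquad H(\s)=-\sum_{\{x,y\}\subset V}J_{xy}\s_x\s_y ,
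\end{equation}
where $|J_{xy}|\le\bar J$, and $J_{xy}=0$ if $|x-y|>r$. The constants $\bar J$ and $r\ge1$ do not depend on $L$. The \emph{Ising model} has $J_{xy}=\beta>0$ on the nearest neighbour bonds and $J_{xy}=0$ otherwise.

A PCA is specified by its flip probabilities $p_x(\s)$:
\[
P(\s,\tau)=\prod_{x:\,\tau_x\ne\s_x}p_x(\s)\prod_{x:\,\tau_x=\s_x}\bigl(1-p_x(\s)\bigr).
\]
As in \cite{DSS1}, the function $p_x$ may depend on $x$ and on $V$. The PCA has \emph{range} $R$ if $p_x(\s)$ depends only on the spins within distance $R$ of $x$. It is \emph{positive} if $0<p_x(\s)<1$ for all $x,\s$. In that case it has a unique stationary measure $\pi^{PCA}$, and we set
\[
T_{mix}=\min\Bigl\{t:\ \max_\s\|P^t(\s,\cdot)-\pi^{PCA}\|_{TV}\le\tfrac14\Bigr\}.
\]

\begin{definition}\label{def:sampler}
Consider a Turing machine with fair coins, a read-only input, one binary work tape and a write-only output. It is a \emph{small memory sampler} for the measures \eqref{gibbs} if there are $\kappa<1$ and $A<\infty$ with the following property. For all $L\ge A$ and $e^{-n/A}\le\eta\le\frac12$ there is an input of at most $n$ bits on which the machine
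\begin{itemize}
\item[-] halts within $(n/\eta)^A$ steps, using at most $\kappa n$ cells of the work tape;
\item[-] prints one pair $(x,\s_x)$ for each $x\in V$, in any order, the law of $\s$ being within total variation distance $\eta$ of $\pi^G$.
\end{itemize}
\end{definition}

No locality is required of the sampler.

\subsection{Results}

\begin{theorem}\label{thm:main}
Suppose that the measures \eqref{gibbs} have a small memory sampler. Then there are constants $R$ and $C$ such that, for all $L\ge C$ and $e^{-n/C}\le\eta\le\frac12$, there is a positive PCA of range $R$ on $\{-1,1\}^V$ with
\begin{equation}\label{goal}
\|\pi^{PCA}-\pi^G\|_{TV}\le\eta,\qquad T_{mix}\le(n/\eta)^C .
\end{equation}
The range $R$ depends only on $d$, $r$, $\kappa$ and the machine.
\end{theorem}

We check the hypothesis for the Ising model by compressing the random cluster dynamics studied by Guo and Jerrum \cite{GJ}.

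\begin{proposition}\label{prop:ising}
For every $d\ge2$ and $\beta>0$ the Ising model has a small memory sampler, with $\kappa=\frac12$ and a machine that depends only on $d$.
\end{proposition}

\begin{corollary}\label{cor}
For the Ising model, with any $d\ge2$ and any $\beta>0$, \eqref{goal} holds with $R=R(d)$ and $C=C(d,\beta)$. In particular, $\eta=1/n$ gives a local asymptotically polynomial approximation scheme.
\end{corollary}

The last result identifies what is needed for this speed. Let $\beta_c$ be the critical inverse temperature and $m^*$ the spontaneous magnetization.

\begin{proposition}\label{prop:lower}
Consider the Ising model on the torus, with $d\ge2$ and $\beta>\beta_c$. There is $c>0$ such that the following holds for large even $L$. Let $P$ be a positive PCA with $\sum_xp_x(\s)\le m^*n/8$ for all $\s$, and with $\|\pi^{PCA}-\pi^G\|_{TV}\le\eta\le\frac18$.
\begin{itemize}
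\item[(a)] $T_{mix}\ge c\,\bigl(\eta+e^{-cL^{d-1}}\bigr)^{-1}$.
\item[(b)] If $P$ is reversible and has range $R$, and if $\eta\le c'/L$ for a suitable $c'=c'(d,\beta,R)>0$, then $T_{mix}\ge e^{cL^{d-1}}$.
\end{itemize}
\end{proposition}

The PCA that we construct belongs to this class. Hence, for $e^{-cL^{d-1}}\le\eta\le1/n$, the best mixing time of a PCA of range $R(d)$ in the class lies between two powers of $1/\eta$. If one asks for exact stationarity, or for reversibility, it is exponential in $L^{d-1}$.

\subsection{Discussion and open problems}

\begin{itemize}
\item[1-] \textbf{The role of parallel updating}

The gain in speed does not come from simultaneous flips. Our PCA is a small time discretization of a single spin flip process, which is itself fast. This complements \cite{DSS2}, where irreversibility and parallelism act together. A positive density of flips per step can be added at no cost; see Remark \ref{rem:parallel}.

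\item[2-] \textbf{The memory hypothesis}

Given its table of flip probabilities, a PCA satisfying \eqref{goal} can be simulated in polynomial time with $n+O(L^{d-1}+\log(n/\eta))$ bits of memory. Thus, apart from the length of the input, the hypothesis of Theorem \ref{thm:main} is nearly necessary. A proof that all local approximate dynamics are slow for some model would also be a lower bound against all small memory algorithms.

\item[3-] \textbf{Homogeneous rules and efficiency}

Our rule is not translation invariant, and the exponent $C$ is far too large for practical use. It is an open problem whether Corollary \ref{cor} holds with the same rule at every site. The difficulty is that a homogeneous rule of bounded range cannot mark out a lock of logarithmic length by its position.
\end{itemize}

\section{Proof of Theorem \ref{thm:main}}

We write $\mu=\pi^G$ and $\nabla_xu(\s)=u(\s^x)-u(\s)$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,r,\bar J$ and the sampler, but not on $L$, on $\eta$, or on the parameters $k,\eta_1,\e,\e',\delta$ introduced below and chosen in Section \ref{sec:end}. We often use the finite energy property
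\begin{equation}\label{fe}
c\le\mu(\s^x)/\mu(\s)\le C .
\end{equation}
We first construct a process in continuous time, and discretize it at the end.

\subsection{A constrained Gibbs sampler}

Let $b$ and $m$ be integer constants, fixed in Lemma \ref{lem:program}. Cut $V$ into rectangular boxes with sides between $b$ and $2b$. Number them $\La_1,\dots,\La_N$ along a snake path, so that consecutive boxes are adjacent. The \emph{interior} $I_j$ is $\La_j$ without its outer layer of thickness $r$, and $W=V\setminus\bigcup_jI_j$ is the set of \emph{walls}. Thus
\begin{equation}\label{markov}
\text{the spins in $I_j$ interact only with spins in $\La_j$.}
\end{equation}
We assign three roles to the sites.
\begin{itemize}
\item[-] In each $I_j$ we fix a set $\G_j$ of $2m+3$ sites, the \emph{register}.
\item[-] The \emph{lock} consists of sites $g_1,\dots,g_k$, with $2\le k\le N$. The site $g_1$, also called $z$, lies in $I_1\setminus\G_1$. For $i\ge2$, $g_i\in W$ is a corner of $\La_i$.
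\item[-] All other sites form the \emph{tape}, which we order linearly, box after box. The tape sites lying in the interiors are the \emph{work sites}.
\end{itemize}
Two patterns of a register are called \emph{open}: the pattern $\circ$ with all spins $-1$, and a pattern $\bk$ specified below. All others are \emph{closed}. A site of the lock is open if its spin is $-1$, and closed otherwise. We declare a site \emph{free} in the following cases:
\begin{itemize}
\item[-] $g_i$ is free if one of its neighbours $g_{i\pm1}$ in the lock is open;
\item[-] any other site of $\La_1$ is free if $z$ is open;
\item[-] any other site of $\La_j$, $j\ge2$, is free if $\G_{j-1}$ is open.
\end{itemize}
Set
\[
\cL_0u=\sum_xc^0_x\nabla_xu,\qquad
c^0_x(\s)=\mathbf 1\{x\text{ is free in }\s\}\,\frac{\mu(\s^x)}{\mu(\s)+\mu(\s^x)} .
\]
Whether $x$ is free does not depend on $\s_x$, so $\cL_0$ is reversible for $\mu$. By \eqref{fe}, free sites flip at rate at least $c$.

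A configuration is \emph{locked} if all the $g_i$ are closed. Let $\cX_0$ be the set of unlocked configurations and $\mu_0=\mu(\cdot\,|\,\cX_0)$. By \eqref{fe},
\begin{equation}\label{rare}
\|\mu-\mu_0\|_{TV}=1-\mu(\cX_0)\le e^{-ck}.
\end{equation}
If the lock has a single open site, that site is not free. Hence $\cL_0$ never leaves $\cX_0$.

For a locked $\s$, let $J$ be the first index such that $\G_J$ is open, with $J=N$ if there is none. No site of
\[
F_J=\{g_1,\dots,g_k\}\cup\La_1\cup\dots\cup\La_J
\]
is free, so $\cL_0$ never leaves the set of configurations that agree with $\s$ on $F_J$. These sets, together with $\cX_0$, partition $\cX$. We call them \emph{sectors}. For every sector $\Sigma$, the measure $\mu(\cdot\,|\,\Sigma)$ is reversible for $\cL_0$.

\subsection{The slow flips}

A \emph{program} is a machine with finitely many control states $q$ and one head, moving on the tape. Some states prescribe a symbol $v(q)\in\{-1,1\}$. In state $q$ at site $x$, the head first sets $\s_x=v(q)$, if this symbol is prescribed. It then tosses a fair coin and passes to $(q',x')$, where $x'$ is $x$ or one of its two neighbours in the order of the tape. The pair $(q',x')$ is given by a table, as a function of $q$, $x$, $\s_x$ and the coin. The dependence of the table on $x$ is arbitrary.

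The registers will carry the head. The \emph{states} of $\G_j$ are four symbols $\circ,\fw,\bullet,\bk$ and the pairs $(q,x)$, where $x$ is a tape site of $\La_j$, or the tape site just before or just after those of $\La_j$. Reading the spins $-1,+1$ as bits $0,1$, we code the states by words of $m$ bits, with $\circ$ coded by $0$. We write a pattern of the register as
\[
(a,a',\chi_1,\chi_2,\psi),\qquad a,a'\in\{0,1\}^m,\quad\chi_1,\chi_2,\psi\in\{0,1\}.
\]
We say that \emph{$\G_j$ is $a$} when its pattern is $(a,0,0,0,0)$. This defines in particular the open pattern $\bk$. Other patterns will serve as intermediate steps.

Let $\xi$ be the pattern of $I_1$ in which $\G_1$ is $\fw$ and all other spins, including $z$, are $-1$. Put
\[
B=\{\s:\ \s_{I_1}=\xi,\ \s_{g_2}=\dots=\s_{g_k}=+1\}\subset\cX_0,\qquad\mu_B=\mu(\cdot\,|\,B).
\]
Fix an accuracy $\eta_1$ with $e^{-n/A}\le\eta_1\le\mu(B)/2$. Our program starts at the last site of the tape, whose content is arbitrary, and does the following.
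\begin{enumerate}
\item[P1.] It writes $-1$ on the whole tape, ending at the first site in a fixed state.
\item[P2.] It runs the sampler with accuracy $\eta_1$ on the work sites. When $(x,\s_x)$ is printed and $x$ is a tape site in $W$, it writes $\s_x$ at $x$. If the printed configuration is not in $B$, it clears the work sites and repeats P2. Otherwise the configuration is \emph{accepted}.
\item[P3.] It writes $-1$ on all work sites and halts at the last site.
\end{enumerate}

\begin{lemma}\label{lem:program}
There are $b$ and $m$, depending only on $d,r,\kappa$ and the machine, such that for large $L$ this program exists and the states of a register can be coded by $m$ bits. Its mean number of steps is at most $(n/\eta_1)^C/\mu(B)$. The law of the accepted configuration is within distance $2\eta_1/\mu(B)$ of $\mu_B$.
\end{lemma}

\begin{proof}
We use the usual simulation of several heads by one. A fixed number of pointers is needed: for the work tape of the sampler, for its input, for the output, and for a scratch area of $O(\log n)$ work sites. In each box we set aside $O(\log b)$ work sites to record which pointers are in that box, and where. The head finds a pointer by a sweep, and keeps its address within the box in the control state.

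The input of the sampler, together with $L$, $k$ and $\xi$, is stored in the table, a bounded number of bits for each site. The scratch area serves to convert a printed $x$ into a position on the tape, and to compare $\s_x$ with the value required by $B$. One step of the sampler then costs at most $n^C$ steps.

This takes $b^{O(1)}$ control states, whatever $L$, $k$ and $\eta_1$ are, so that $m=O(\log b)$ suffices. The number of sites left for the work tape of the sampler is $n(1-O(b^{-1}\log b))-O(\log n)$. This exceeds $\kappa n$ if $b$ is a large constant and $L$ is large.

Each attempt in P2 succeeds with probability at least $\mu(B)-\eta_1\ge\mu(B)/2$, which gives the running time. Finally, if $\|\nu-\mu\|_{TV}\le\eta_1$ then $\|\nu(\cdot\,|\,B)-\mu_B\|_{TV}\le2\eta_1/\mu(B)$.
\end{proof}

We now carry out the program by single flips, declaring in each configuration which spins are \emph{enabled}. The missing registers $\G_0$ and $\G_{N+1}$ count as $\bullet$. The first rule overrides the others.
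\begin{enumerate}
\item[R0.] If $\G_{j-1}$ is $\fw$, the enabled spins of $\La_j$ are exactly the $+1$ spins of $\G_j$.
\end{enumerate}
When R0 does not apply, the following \emph{moves} are available to $\G_j$.
\begin{enumerate}
\item[R1.] $\fw\to\bullet$, if $\G_{j+1}$ is $\circ$.
\item[R2.] $\circ\to\fw$, if $\G_{j-1}$ is $\bullet$. For $j=N$ the target is instead the initial pair $(q,x)$ of the program.
\item[R3.] $\bullet\to(q,x)$, if $x\in\La_j$ and one of $\G_{j\pm1}$ is $(q,x)$. Also $(q,x)\to\bullet$, if $x\notin\La_j$ and the register of the box containing $x$ is $(q,x)$.
\item[R4.] $(q,x)\to(q',x')$, if $x\in\La_j$, both $\G_{j\pm1}$ are $\bullet$, and $\s_x=v(q)$ whenever $v(q)$ is prescribed. This move has two targets, one for each value of the coin. If $q$ is the halting state, the only target is $\bk$.
\item[R5.] $\bullet\to\bk$, if $\G_{j+1}$ is $\bk$.
\end{enumerate}
If several moves from the same state are available, we keep one by a fixed priority. A register with pattern $(a,a',\chi_1,\chi_2,\psi)$ has the following enabled spins.
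\begin{itemize}
\item[-] If the register is $a$ and a move from $a$ is available: $\chi_1$, and also $\chi_2$ if the move has two targets.
\item[-] If $\chi_i=1$ for exactly one $i$, $\psi=0$, and a move from $a$ with an $i$-th target is available: the first bit of $a'$ that differs from that target, or $\psi$ if there is none.
\item[-] If $\chi_i=1$ for exactly one $i$ and $\psi=1$: the first bit of $a$ that differs from $a'$, or $\chi_i$ if there is none.
\item[-] If $\chi_1=\chi_2=0$ and $\psi=1$: the first nonzero bit of $a'$, or $\psi$ if there is none.
\end{itemize}
So, if its surroundings do not change, a register completes a move in at most $3m+4$ enabled flips. The intermediate patterns are closed. They are not states, so they activate no rule in a neighbouring register.

Only two other kinds of spins are enabled. A tape spin $x\in\La_j$ is enabled if $\G_j$ is $(q,x)$, both $\G_{j\pm1}$ are $\bullet$, and $q$ prescribes a symbol different from $\s_x$. The spin $z$ is enabled if $\s_z=+1$ and $\G_1$ is $\bk$. Let $e_x(\s)$ be the indicator that $x$ is enabled.

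Given $0<\e'\le\e<1/n$, define $\cL u=\sum_xc_x\nabla_xu$, where
\begin{equation}\label{rates}
c_x(\s)=c^0_x(\s)+\e\,e_x(\s)+\e'\,\mathbf 1\{x=z\}\bigl(\mathbf 1\{\s_{I_1}=\xi\}+\mathbf 1\{\s_z=+1\}\bigr).
\end{equation}
The flips due to the terms in $\e$ and $\e'$ are called \emph{slow}, and the one due to the last indicator is the \emph{timeout}. We write $\gamma=\e'/\e$.

The rates are at most $3$, and $c_x$ depends only on the spins within distance $R=4b$ of $x$. No slow flip affects $g_2,\dots,g_k$. Consequently the only transitions that leave $\cX_0$ are $\s\to\s^z$ with $\s\in B$, and they have rate $\e'$.

\begin{lemma}\label{lem:run}
Start the process from $\s^z$, with $\s\in B$, and suppress the timeout. Then it executes the program. At the end of P1 it visits a configuration $\s^*$ that does not depend on $\s$. It later reaches a locked \emph{halting configuration}, in which $\G_N$ is $\bk$, the other registers are $\bullet$, the work sites are $-1$, and $W$ carries the accepted configuration. The mean time needed is at most $M/\e$, where $M=(n/\eta_1)^C/\mu(B)\ge n$.
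\end{lemma}

\begin{proof}
The configuration stays locked until $\G_1$ is $\bk$. Suppose that $\G_1,\dots,\G_{j-1}$ are $\bullet$ and $\G_j$ is $\fw$, with $j<N$. Initially this holds with $j=1$. No site of $\La_1\cup\dots\cup\La_{j+1}$ is free. In these boxes the rules allow only the following sequence: R0 turns $\G_{j+1}$ into $\circ$, then $\G_j$ makes the move R1, then $\G_{j+1}$ makes the move R2. Meanwhile $\G_1,\dots,\G_j$ stay closed, and none of these flips depends on the later boxes. By induction we reach the configuration of registers in which $\G_N$ holds the initial pair and all the others are $\bullet$.

From then until the program halts no site is free. R4 and the enabled tape spins execute the instructions. When the head enters a new box, R3 first copies it to the new register and then erases it from the old one, and R4 waits for both moves. The races between $\chi_1$ and $\chi_2$ provide independent fair coins.

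At the end of P1 the tape, the registers and the lock have prescribed values, and this defines $\s^*$. In the halting configuration the sites $g_2,\dots,g_k$ also agree with the accepted configuration, because the latter is in $B$. The initial stage needs at most $CN$ flips and each instruction at most $C$, each with mean waiting time at most $1/\e$. Lemma \ref{lem:program} gives the bound on the time.
\end{proof}

\subsection{Recurrence}

Let $\tau^*$ be the hitting time of $\s^*$.

\begin{lemma}\label{lem:hit}
There is $K=e^{Ck}$ such that $1/\mu(B)\le K$ and, if $\gamma M\le\frac12$,
\[
\max_{\s\in\cX}\E_\s\tau^*\le K/\e' .
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{fe}. For the second we use the following fact. Fix a bounded set of sites and a bounded sequence of flips in it, each of them free when its turn comes, whatever the spins outside the set. With probability at least $c$, these are exactly the flips that occur in the set during a given unit of time.

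Start in $\cX_0$. If $g_i$ is open, the fact applied to $\{g_i,g_{i+1}\}$ shows that $g_{i+1}$ is open one time unit later with probability at least $c$. In this way we open $g_k$.

Next let $i$ run from $k$ down to $2$, and suppose that $g_i$ is open and $g_{i+1},\dots,g_k$ are closed. We open $g_{i-1}$, if necessary, and then close $g_i$, with no other flip in $\{g_{i-1},g_i,g_{i+1}\}$. The later sites of the lock are not free and stay closed. At the end only $z$ is open.

In one more unit of time we bring $I_1$ to the pattern $\xi$, keeping $z$ and $g_2$ fixed. In the next unit, with probability at least $c\e'$, the first flip in $I_1\cup\{g_2\}$ takes place and is that of $z$. So from anywhere in $\cX_0$ the process locks within time $2k+2$ with probability at least $\e'e^{-Ck}$. The mean time to lock is therefore at most $e^{Ck}/\e'$.

After locking, Lemma \ref{lem:run} applies. In mean time at most $M/\e\le1/\e'$ the process either hits $\s^*$ or suffers a timeout, and the latter has probability at most $\e'M/\e\le\frac12$. Finally, from an arbitrary locked configuration the timeout brings the process to $\cX_0$ in mean time at most $1/\e'$. The strong Markov property concludes the proof.
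\end{proof}

\subsection{An averaging estimate}

In this subsection and the next we assume that $\mu(\cX_0)\ge\frac12$, and $u$ is any function with
\begin{equation}\label{u}
\|u\|_\infty\le1,\qquad\|\cL u\|_\infty\le\e' .
\end{equation}
We show that $u$ hardly changes, on average, under a single flip within a sector. This does not say that $u$ is nearly constant on the sector: it may take different values in different phases.

Call $x$ \emph{mobile} for a locked sector if $x\notin F_J$, and mobile for $\cX_0$ if $x\notin\{g_2,\dots,g_k\}$.

\begin{lemma}\label{lem:avg}
There is a constant $\alpha>0$ such that the following holds with $\theta=C(n\e)^\alpha$. Let $\Sigma$ be a sector and $\rho=\mu(\cdot\,|\,\Sigma)$.
\begin{itemize}
\item[(a)] If $x$ is mobile, then $\rho\bigl(|\nabla_xu|\,\mathbf 1\{\s^x\in\Sigma\}\bigr)\le\theta$.
\item[(b)] Suppose that the sites of $I_j\setminus\{z\}$ are mobile, and let $\s'$ be $\s$ with these sites overwritten by a fixed pattern. Then $\rho\bigl(|u(\s')-u(\s)|\bigr)\le C\theta$.
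\end{itemize}
\end{lemma}

\begin{proof}
The slow rate at each site is at most $2\e$, so $\|\cL_0u\|_\infty\le\e'+4n\e\le5n\e$. By reversibility,
\begin{equation}\label{dir}
\cE:=\frac12\sum_y\rho\bigl(c^0_y(\nabla_yu)^2\bigr)=-\rho(u\,\cL_0u)\le5n\e .
\end{equation}

(a) Associate with $x$ the list
\[
(\G_{j-1},\dots,\G_1,g_1,\dots,g_k)\quad\text{if }x\in\La_j,\ x\ne z;\qquad(g_2,\dots,g_k)\quad\text{if }x=z .
\]
Its terms are disjoint and do not contain $x$. If the first term is open, then $x$ is free. If a later term is open, then the sites of the preceding term are free. Moreover, if $\s$ and $\s^x$ are both in $\Sigma$, some term is open: $\G_J$ in a locked sector, a site of the lock in $\cX_0$.

Fix $\ell\ge1$. Let $U$ consist of $x$ and the sites of the first $\ell$ terms, or of all terms if there are fewer, so that $|U|\le C\ell$. Let $D$ be the event that one of these terms is open.

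For $\s\in\Sigma\cap D$ we construct a path from $\s$ to $\s^x$. Starting from the first open term, we go backwards through the list and set each term to $-1$, one spin at a time. We then flip $x$. Finally we go forwards through the list and restore each term. This path has at most $C\ell$ steps. All of them are flips of free sites, so the path stays in $\Sigma$.

Every configuration $\tau$ on the path agrees with $\s$ outside $U$. Hence $\rho(\s)\le e^{C\ell}\rho(\tau)$ by \eqref{fe}, and a given $\tau$ lies on the paths of at most $2^{|U|}$ configurations $\s$. Summing along the paths and using the Cauchy--Schwarz inequality,
\[
\rho\bigl(|\nabla_xu|\,\mathbf 1_D\bigr)\le e^{C\ell}\sum_{y\in U}\rho\bigl(c^0_y|\nabla_yu|\bigr)\le e^{C_1\ell}\,\cE^{1/2}
\]
for a constant $C_1$.

On $D^c\cap\{\s^x\in\Sigma\}$ the list has more than $\ell$ terms, and the first $\ell$ are closed. Under $\mu$, each term is open with conditional probability at least $c$ given all other spins. In a locked sector these $\ell$ terms precede $\G_J$, so they lie outside $F_J$. For $\Sigma=\cX_0$ we have $\rho\le2\mu$. In both cases the event has $\rho$-probability at most $2e^{-c\ell}$. Together with \eqref{dir}, this gives
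\[
\rho\bigl(|\nabla_xu|\,\mathbf 1\{\s^x\in\Sigma\}\bigr)\le e^{C_1\ell}(5n\e)^{1/2}+4e^{-c\ell}.
\]
Now take $\ell=\lceil(4C_1)^{-1}\log(1/(n\e))\rceil$.

(b) Overwrite the sites one at a time. There are at most $(2b)^d$ steps, and none leaves $\Sigma$. By \eqref{fe}, the law of each intermediate configuration is at most $C\rho$. Apply (a) to each step.
\end{proof}

\subsection{The effect of one excursion}

The next lemma says that, as seen by $u$, an excursion in the locked configurations returns a sample of $\mu_B$. This is also the law from which excursions start under $\mu_0$, and it is the reason for the rejection step in P2.

\begin{lemma}\label{lem:exc}
For every $\s\in B$,
\[
|u(\s^z)-\mu_B(u)|\le\Delta:=C\bigl(\gamma M+K\eta_1+(n^2+K)\theta\bigr).
\]
\end{lemma}

\begin{proof}
In a halting configuration the interiors carry a deterministic pattern $w^0$. Let $x_0,\dots,x_{s-1}$ be the sequence of flips that, starting from $w^0$, performs the moves R5 of $\G_{N-1},\dots,\G_1$, and let $x_s=z$. This sequence is deterministic, and $s\le Cn$.

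For $0\le i\le s$, let $w^i$ be $w^0$ after the first $i$ flips, and let $J_i$ be the first index $j$ such that $\G_j$ is $\bk$ in $w^i$. Let $\nu_i$ be the law of a sample of $\mu_B$ in which $I_1,\dots,I_{J_i}$ have been overwritten by $w^i$.

\smallskip
\emph{Step 1: the computation.} Start from $\s^z$ and stop at the halting configuration or at the timeout, whichever comes first. By Lemma \ref{lem:run} the mean stopping time is at most $M/\e$. By Dynkin's formula and \eqref{u}, the mean of $u$ at that time differs from $u(\s^z)$ by at most $\gamma M$. The timeout comes first with probability at most $\gamma M$. When it is suppressed, the law of the halting configuration is within $2K\eta_1$ of $\nu_0$, by Lemmas \ref{lem:program} and \ref{lem:run}. Thus
\begin{equation}\label{step1}
|u(\s^z)-\nu_0(u)|\le3\gamma M+4K\eta_1 .
\end{equation}

\emph{Step 2: one slow flip.} Fix $i$ and put $J=J_i$. Under $\nu_i$ the configuration is locked and $\G_J$ is the first open register. The event $B$ depends only on spins in $F_J$, so under $\mu_B$ the conditional law of the other spins is $\mu(\cdot\,|\,\s_{F_J})$. By \eqref{markov}, this conditional law does not change when $I_1,\dots,I_J$ are overwritten. Therefore $\nu_i$ is a mixture of measures $\mu(\cdot\,|\,\Sigma)$ over locked sectors with this value of $J$. In particular $\nu_i(\cL_0u)=0$, and Lemma \ref{lem:avg} applies to $\nu_i$.

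Under $\nu_i$ the only enabled spin in $F_J$ is $x_i$. Hence
\[
\nu_i(\cL u)=\e\,\nu_i(\nabla_{x_i}u)+\e\sum_{x\notin F_J}\nu_i(e_x\nabla_xu)+\e'\nu_i(\nabla_zu).
\]
Using \eqref{u} and Lemma \ref{lem:avg}(a), we obtain
\begin{equation}\label{step2}
|\nu_i(\nabla_{x_i}u)|\le3\gamma+n\theta .
\end{equation}

\emph{Step 3: releasing a box.} Let $\nu_i'$ be the image of $\nu_i$ under the flip of $x_i$, so that \eqref{step2} bounds $|\nu_i'(u)-\nu_i(u)|$. Suppose $i<s$. If $J_{i+1}=J_i$, then $\nu_i'=\nu_{i+1}$. Otherwise $J_{i+1}=J_i-1$, and $\nu_i'$ is obtained from $\nu_{i+1}$ by overwriting $I_{J_i}$, whose sites are now mobile. In both cases, by Lemma \ref{lem:avg}(b),
\[
|\nu_i'(u)-\nu_{i+1}(u)|\le C\theta .
\]
Finally, $\nu_s'$ is obtained from $\mu_B$ by overwriting $I_1\setminus\{z\}$. Since $\mu_B\le K\mu_0$, Lemma \ref{lem:avg}(b) for the sector $\cX_0$ gives $|\nu_s'(u)-\mu_B(u)|\le CK\theta$. Summing these bounds, \eqref{step2} for $0\le i\le s$, and \eqref{step1} proves the lemma.
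\end{proof}

\subsection{Stationary measure and mixing time}\label{sec:end}

Assume $\gamma M\le\frac12$ and $\mu(\cX_0)\ge\frac12$. By Lemma \ref{lem:hit}, $\cL$ has a unique stationary measure $\hat\pi$, and $\hat\pi(\s^*)>0$. Given $h:\cX\to[0,1]$, set
\[
f(\s)=\E_\s\int_0^{\tau^*}\bigl(h(\s(t))-\hat\pi(h)\bigr)\,dt .
\]
Then
\begin{equation}\label{poisson}
\|f\|_\infty\le K/\e',\qquad\cL f=\hat\pi(h)-h .
\end{equation}
The equation holds away from $\s^*$ by the Markov property, and then at $\s^*$ because both sides have $\hat\pi$-mean zero. So $u=\e'f/K$ satisfies \eqref{u}.

We estimate $\mu_0(\cL u)$. The part $\cL_0$ contributes zero. The slow flips that stay in $\cX_0$ contribute at most $2\e n\theta$, by Lemma \ref{lem:avg}(a). Those that leave $\cX_0$ contribute $\e'\mu_0(B)\,\mu_B(\nabla_zu)$, which is at most $\e'\Delta$ in absolute value by Lemma \ref{lem:exc}. Therefore
\begin{equation}\label{key}
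|\mu_0(h)-\hat\pi(h)|=\frac K{\e'}\,|\mu_0(\cL u)|\le C\Bigl(K^2\eta_1+KM\gamma+\frac{K^2n^2\theta}{\gamma}\Bigr).
\end{equation}

We now choose the parameters in the following order, with $c_1$ a sufficiently small constant.
\begin{enumerate}
\item Take $k=\lceil C\log(1/\eta)\rceil$, so that \eqref{rare} is at most $\eta/4$. Then $K\le\eta^{-C}$.
\item Take $\eta_1=c_1\eta/K^2$. Then $\eta_1\le\mu(B)/2$ and $M\le(n/\eta)^C$.
\item Take $\gamma=c_1\eta/(KM)$.
\item Take $\e$ such that $\theta=C(n\e)^\alpha$ equals $c_1\eta\gamma/(Kn)^2$, and put $\e'=\gamma\e$.
\item Take $\delta=c_1\eta\e'/(Kn^2)$.
\end{enumerate}
The conditions $k\le N$ and $\eta_1\ge e^{-n/A}$ hold for $L\ge C$ and $\eta\ge e^{-n/C}$, if $C$ is large. The right side of \eqref{key} is at most $\eta/4$. Each of $\eta_1,\gamma,\e,\e',\delta$ is at least $(n/\eta)^{-C}$.

The PCA of the theorem is defined by
\[
p_x(\s)=\delta\,c_x(\s)+\delta^2 .
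\]
It is positive and has range $R$. Since $p_x\le4\delta$, every function $\varphi$ satisfies
\begin{equation}\label{disc}
\|P\varphi-\varphi-\delta\cL\varphi\|_\infty\le C\delta^2n^2\|\varphi\|_\infty .
\end{equation}
Take $\varphi=f$ and integrate with respect to $\pi^{PCA}$. By \eqref{poisson},
\[
|\pi^{PCA}(h)-\hat\pi(h)|\le C\delta n^2K/\e'\le\eta/4 .
\]
As $h$ is arbitrary, this bound, \eqref{key} and \eqref{rare} give $\|\pi^{PCA}-\pi^G\|_{TV}\le3\eta/4$.

For the mixing time take $\varphi(\s)=\E_\s\tau^*$, which satisfies $\cL\varphi=-1$ away from $\s^*$. By \eqref{disc} and Lemma \ref{lem:hit}, $P\varphi-\varphi\le-\delta/2$ away from $\s^*$. So from any configuration the PCA hits $\s^*$ in mean time at most $T=2K/(\delta\e')$.

Since $P(\s,\s)\ge1-4\delta n\ge\frac12$, we can write $P=\frac12(\mathrm{Id}+Q)$ with $Q$ stochastic. Then $P^t$ is a binomial mixture of the powers of $Q$. Comparing two consecutive binomial laws gives $\|P^{t+1}(\s^*,\cdot)-P^t(\s^*,\cdot)\|_{TV}\le t^{-1/2}$. Conditioning on the hitting time of $\s^*$, we find for $s<t$
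\[
\|P^t(\s,\cdot)-P^t(\s^*,\cdot)\|_{TV}\le\frac Ts+\frac s{\sqrt{t-s}} .
\]
For $s=\lceil16T\rceil$ and $t=s+256s^2$ this is at most $\frac18$, for every $\s$. Hence $T_{mix}\le t\le(n/\eta)^C$, and Theorem \ref{thm:main} is proved. \qed

\begin{remark}\label{rem:parallel}
Most steps of this PCA flip no spin. To obtain many flips per step, as is asked in \cite{DSS1}, remove from each $I_j$ a site $y_j$ whose $r$-neighbourhood lies in $I_j$. The marginal of $\mu$ on the remaining sites has range $2r$ and still satisfies \eqref{fe} and \eqref{markov}, so the construction and its proof apply to it unchanged. Now redraw each $y_j$ at every step from its Gibbs law given the old values of the other spins. Those spins evolve autonomously, and none of them changes in a given step with probability at least $1-4\delta n$. So the stationary error grows by at most $4\delta n\le\eta/4$ and the mixing time by at most one, while the mean number of flips per step is at least $cn$.
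\end{remark}

\section{The Ising model}

\subsection{A sampler with small memory}

Let $E$ be the set of nearest neighbour bonds of $V$, and $p=1-e^{-2\beta}$. The random cluster measure on subsets $\omega\subset E$ is
\[
\phi(\omega)\propto p^{|\omega|}(1-p)^{|E\setminus\omega|}\,2^{\#\{\text{components of }(V,\omega)\}} .
\]
We use two known facts.
\begin{itemize}
\item[-] Giving independent fair signs to the components of a sample of $\phi$ produces a sample of $\pi^G$ \cite{ES}.
\item[-] Consider the lazy Metropolis chain for $\phi$ that proposes to change one uniformly chosen bond. On any graph and for any $p\in(0,1)$, it admits a flow of congestion at most $8|E|^2n^4$ \cite[Lemma 6]{GJ}. Its spectral gap is therefore at least $(8|E|^2n^4)^{-1}$ \cite{Si}.
\end{itemize}
Storing $\omega$ takes about $dn$ bits, which is too much. We store only its connections across large blocks.

\begin{proof}[Proof of Proposition \ref{prop:ising}]
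Cut $V$ into boxes $D$ with sides between $s$ and $2s$. Let the \emph{block} $E_D$ be the set of bonds that join a site of $D$ to its neighbour in a positive coordinate direction. The blocks partition $E$. A site is \emph{shared} if it is an endpoint of bonds from two different blocks. Each block has $O(s^{d-1})$ shared endpoints.

The \emph{trace} of $\omega$ on $D$ is the partition of these endpoints according to their connections in $\omega\cap E_D$. All the traces, with a bounded number of marks for each shared site, occupy at most $C_d\,n(\log s)/s$ cells of a binary tape. We fix $s=s(d)$ so that this is at most $n/4$.

Consider the chain that picks a block uniformly and resamples $\omega\cap E_D$ from $\phi$, given the other bonds. The conditional law depends only on the shape of the block, and on which of its shared endpoints are connected by bonds outside $E_D$. The latter information is determined by the other traces. It can be computed in polynomial time by marking one endpoint and spreading the mark through repeated sweeps over the traces. So the traces form a Markov chain that can be run without storing $\omega$. Its transitions use a finite list of probabilities, which does not depend on $L$.

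For $e\in E_D$ and any function $f$,
\[
\phi\bigl[\mathrm{Var}_\phi(f\,|\,\omega\setminus E_D)\bigr]\ge\phi\bigl[\mathrm{Var}_\phi(f\,|\,\omega\setminus\{e\})\bigr].
\]
The blocks have bounded size, and the heat bath and Metropolis rates for one bond differ by a factor of at most two. Hence the Dirichlet form of the block chain is at least a constant times that of the Metropolis chain, and its gap is at least $cn^{-6}$. The block chain is an average of orthogonal projections, so it has no negative eigenvalues. Since $\phi(\emptyset)\ge e^{-Cn}$, after $Cn^6(n+\log(1/\eta))$ steps from $\omega=\emptyset$ its law is within $\eta/2$ of $\phi$.

After these steps, give a fair sign to each component that contains shared sites, again by spreading marks. This samples the marginal of $\pi^G$ on the shared sites, with error at most $\eta/2$. Given those spins, the unshared sites of different blocks are independent under $\pi^G$. For each block, their law depends only on its shape and on its shared endpoints. Print the shared spins, and then sample and print the others block by block.

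The input contains $L$, the boundary conditions, the number of steps, and the finitely many probabilities used above, rounded to $O(\log(n/\eta))$ binary digits so that the total rounding error is at most $\eta/2$. Thus $\beta$ enters only through the input. The running time is polynomial in $n$ and $\log(1/\eta)$. The memory is $n/4+O(\log(n/\eta))$, which is at most $n/2$ for $L\ge A$ and $\eta\ge e^{-n/A}$, if $A$ is large. Under the same conditions the input has at most $n$ bits.
\end{proof}

Corollary \ref{cor} follows from this proposition and Theorem \ref{thm:main}.

\subsection{Lower bounds on the convergence to equilibrium}

Let $\bar\s=n^{-1}\sum_x\s_x$ and $a=m^*/2$. For $d\ge2$ and $\beta>\beta_c$ there is $c_0>0$ such that, on the torus of large even side $L$,
\begin{equation}\label{ld}
\pi^G(|\bar\s|\le a)\le e^{-c_0L^{d-1}} .
\end{equation}
This is the surface order large deviation bound of \cite{CCS,Pi,Bo}; for this form see \cite[(2.1)]{GS}.

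\begin{proof}[Proof of Proposition \ref{prop:lower}]
Write $\pi=\pi^{PCA}$ and $S=\{\bar\s>0\}$. By \eqref{ld} and the spin flip symmetry of $\pi^G$, we have $\frac14\le\pi(S)\le\frac58$. To leave $S$ in one step from $\{\bar\s>a\}$, at least $an/2$ spins must flip, whereas the mean number of flips is at most $an/4$. By Hoeffding's inequality,
\[
\Phi:=\sum_{\s\in S}\pi(\s)P(\s,S^c)\le\pi(|\bar\s|\le a)+e^{-a^2n/8}.
\]
Start the chain from $\pi(\cdot\,|\,S)$. Its law is at most $4\pi$ at all times, so at time $t$ it is outside $S$ with probability at most $4t\Phi$. At $t=T_{mix}$ this probability is at least $\frac38-\frac14$. Hence
\begin{equation}\label{bottle}
T_{mix}\ge\frac1{32}\Bigl(\pi(|\bar\s|\le a)+e^{-a^2n/8}\Bigr)^{-1}.
\end{equation}
Part (a) follows, since $\pi(|\bar\s|\le a)\le\eta+e^{-c_0L^{d-1}}$.

For (b) we may take $R\ge1$. Reversibility gives
\[
\frac{\pi(\s^x)}{\pi(\s)}=\frac{p_x(\s)}{p_x(\s^x)}\prod_{0<|y-x|\le R}\frac{1-p_y(\s)}{1-p_y(\s^x)} .
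\]
This ratio depends only on the spins in the ball $U$ of radius $2R$ around $x$. It therefore equals the corresponding ratio for the marginal of $\pi$ on $U$. The same is true of $\pi^G$. The marginal of $\pi^G$ on $U$ is bounded below by a positive constant, and the two marginals differ by at most $\eta$. So, for small $\eta$, a single flip changes $\log(\pi/\pi^G)$ by at most $C\eta$, with $C=C(d,\beta,R)$.

Since $\pi/\pi^G\le1$ at some configuration, it follows that $\pi\le e^{C\eta n}\pi^G$ everywhere. If $\eta\le c_0/(2CL)$, then \eqref{ld} gives $\pi(|\bar\s|\le a)\le e^{-c_0L^{d-1}/2}$, and \eqref{bottle} proves (b).
\end{proof}

\begin{remark}
The reversible PCA of \cite{DSS1}, with density of flips of order $\delta$, has stationary measure proportional to $\pi^G\prod_x(1+\delta\phi_x)$, for bounded positive functions $\phi_x$. Thus $\pi^{PCA}\le e^{C\delta n}\pi^G$. In the regime $\delta^2n\to0$ of that paper we have $\delta n=o(L^{d-1})$, and \eqref{bottle} shows that its mixing time on the torus is at least $e^{cL^{d-1}}$ for every $\beta>\beta_c$.
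\end{remark}

\end{document}
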